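# Finite convergence and ground state extraction in sparse moment relaxations with noncommuting variables

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a flat extension theorem for correlatively sparse moment relaxations whose variables are operators on a tensor product, such as the semidefinite relaxations of quantum spin systems. In this setting, flat moment matrices and the running intersection property no longer imply finite convergence. We show that one further rank identity per clique, together with a local invertibility condition, restores it. The test gives a product formula for the dimension of a space of minimizers and constructs them as tensor networks. It contains the commutative test of Fantuzzi and Fuentes and applies to infinite lattices of any dimension, including models with topological order. For gapped spin chains with a unique matrix product ground state we also prove a converse: the test succeeds whenever the hierarchy converges finitely, and this happens exactly when a linear equation has a Hermitian solution.

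## 1. Introduction

A moment relaxation bounds the minimum of a polynomial optimization problem (POP) from below. Flat extension theorems [6, 21] certify, through matrix ranks, that the bound is exact and that minimizers can be read off. Fantuzzi and Fuentes [9] showed that for a correlatively sparse POP this test can be run locally. It is enough that the moment matrices of the cliques and of their overlaps be flat, and that the cliques have the running intersection property.

Sparse moment relaxations are also widely used to bound the ground state energy of quantum systems [3, 16, 24]. The local test is false there, because states that agree on overlaps need not be marginals of a common state. The dense test [21] remains valid, but for $n$ spins of dimension $d$ it requires a moment matrix of rank at least $d^n$. This paper gives a local test that covers both settings. We fix the problem in Section 1.1, state the results in Section 1.2, and compare them with the literature in Section 1.3.

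### 1.1. Sparse POPs over tensor products and their moment relaxations

Attach to each *site* $v\in[n]=\{1,\dots,n\}$ a unital complex $*$-algebra $\mathcal A_v$, given by finitely many Hermitian generators and relations of degree at most two. The choice $\mathbb C[x_v]$ describes a real variable. The matrix algebra $M_d(\mathbb C)$, generated by a Hermitian basis, describes a spin. For $T\subseteq[n]$ put $\mathcal A_T=\bigotimes_{v\in T}\mathcal A_v$, and let $\mathcal A_T^t$ be the span of the products of at most $t$ generators.

Let *cliques* $\Delta_1,\dots,\Delta_m$ cover $[n]$. Take Hermitian elements $f_i\in\mathcal A_{\Delta_i}$ and finite sets $\mathbf g_i\subset\mathcal A_{\Delta_i}$ of Hermitian elements. With $f=f_1+\dots+f_m$, consider
$$
f^*:=\inf_{\pi,\psi}\ \langle\psi,\pi(f)\psi\rangle\quad\text{s.t.}\quad \pi(g)\succeq0\quad\forall g\in\mathbf g_i,\ i\in[m].\tag{POP}
$$
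Here $\pi=\bigotimes_v\pi_v$, each $\pi_v$ is a unital $*$-representation of $\mathcal A_v$ by bounded operators on a Hilbert space $H_v$, and $\psi\in\bigotimes_vH_v$ is a unit vector.

Let $\omega\ge1$ be an integer such that $2\omega$ bounds the degrees of the data. For a Hermitian linear functional $y$ on $\sum_i\mathcal A_{\Delta_i}^{2\omega}$, the *moment matrix* $\mathbb M_T^t(y)$ is the form $(p,q)\mapsto y(p^*q)$ on $\mathcal A^t_T$. The relaxation of order $\omega$ is
$$
f_\omega^*:=\inf_y\ y(f)\quad\text{s.t.}\quad y(1)=1,\quad \mathbb M^\omega_{\Delta_i}(y)\succeq0,\quad y(p^*gp)\ge0,\tag{MOM}
$$
where $i\in[m]$, $g\in\mathbf g_i$ and $p\in\mathcal A_{\Delta_i}^{\omega-\lceil\deg g/2\rceil}$. Clearly $f_\omega^*\le f^*$. The running intersection property reads
$$
\forall i>1\ \ \exists j<i:\qquad \Delta_i\cap(\Delta_1\cup\dots\cup\Delta_{i-1})\subseteq\Delta_j.\tag{RIP}
$$

### 1.2. Main results

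Let $d_i$ be the largest of $1$ and the numbers $\lceil\deg g/2\rceil$, $g\in\mathbf g_i$. We start from the flat rank conditions of [9],
$$
\operatorname{rank}\mathbb M^\omega_{\Delta_i}(y)=\operatorname{rank}\mathbb M^{\omega-d_i}_{\Delta_i}(y),\qquad
\operatorname{rank}\mathbb M^\omega_{\Delta_i\cap\Delta_j}(y)=\operatorname{rank}\mathbb M^{\omega-1}_{\Delta_i\cap\Delta_j}(y),\tag{1.1}
$$
for all $i,j$. Under (RIP), the second equality is needed only for one pair $(i,j)$ in (RIP) for each $i>1$. By Lemma 2.1, a feasible $y$ satisfying (1.1) has, on each subset $T$ of a clique, a canonical finite decomposition
$$
y(p)=\sum_\pi\operatorname{tr}\big(\rho_T^\pi\,\pi(p)\big),\qquad \rho^\pi_T\succeq0,\qquad p\in\mathcal A_T^{2\omega}.\tag{1.2}
$$
The sum runs over tuples $\pi=(\pi_v)_{v\in T}$ of finite-dimensional irreducible representations. An *atom* is a tuple $(\pi_v)_{v\in[n]}$ whose restriction to every clique has a nonzero block in (1.2). Atoms exist under (RIP).

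For real variables, atoms are points and blocks are weights. For spins without constraints, and any clique cover, (1.1) is automatic once $\omega>\max_i|\Delta_i|$. There is then exactly one atom, and the blocks are the local density matrices.

Fix an atom $\pi$, write $H_T=\bigotimes_{v\in T}H_v$, and set
$$
S_T:=\operatorname{ran}\rho_T^{\pi}\subseteq H_T,\qquad r(T):=\operatorname{rank}\rho_T^\pi,\qquad S_\varnothing=\mathbb C.
$$
We need two notions. First, choose for each site a *shield* $N_v\subseteq[v-1]$, put $\bar N_v=N_v\cup\{v\}$, and require for all $u,v\in[n]$ that
$$
\bar N_u\cap\bar N_v\ne\varnothing\quad\Longrightarrow\quad \bar N_u\cup\bar N_v\ \text{ lies in a clique.}\tag{SH}
$$
For example, if the cliques are the triples of consecutive sites of a chain, one may take $N_v=\{v-1\}$ for $v>1$.

Second, let $v\notin B$ and let $B\cup\{v\}$ lie in a clique. A *pivot* for $(v,B)$ is a linear map $\Theta:H_v\otimes\mathbb C^a\to\mathbb C^b$, with $a,b\ge1$, such that
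$$
I_B\otimes\Theta:\ S_{B\cup\{v\}}\otimes\mathbb C^a\longrightarrow S_B\otimes\mathbb C^b\quad\text{is bijective.}\tag{1.3}
$$
A pivot always exists if $B=\varnothing$. In general, its existence is decided by the rank of one generic matrix of polynomial size (Section 2.2).

**Theorem 1.1.** *Let $y$ be feasible for (MOM) and satisfy (1.1). Let $\pi$ be an atom, and let the shields satisfy (SH). Assume that for every clique $\Delta$,*
$$
(v,N_v\cap\Delta)\ \text{ has a pivot for each } v\in\Delta,\tag{1.4}
$$
$$
r(\Delta)=\prod_{v\in\Delta}\frac{r(\bar N_v\cap\Delta)}{r(N_v\cap\Delta)}.\tag{1.5}
$$
*Then the space $W:=\bigcap_{i=1}^m S_{\Delta_i}\otimes H_{[n]\setminus\Delta_i}$ is nonzero, and*
$$
\dim W=\prod_{v=1}^n\frac{r(\bar N_v)}{r(N_v)}.\tag{1.6}
$$

Under (1.4), the left side of (1.5) is always at most the right side. The theorem says that if this bound is attained on each clique, it is attained on the whole system. Finite convergence follows in a few lines.

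**Corollary 1.2.** *If, in addition, $y$ is optimal for (MOM), then $f^*_\omega=f^*$, and $(\pi,\psi)$ solves (POP) for every unit vector $\psi\in W$.*

*Proof.* The pair $(\pi,\psi)$ is feasible for (POP) by Lemma 2.1. Put $y^\psi=\langle\psi,\pi(\cdot)\psi\rangle$. The reduced density matrix of $\psi$ on $\Delta_i$ has range in $S_{\Delta_i}$. For small $\varepsilon\in(0,1)$, we can therefore subtract $\varepsilon$ times this matrix from $\rho^\pi_{\Delta_i}$ and keep it positive semidefinite. So $(y-\varepsilon y^\psi)/(1-\varepsilon)$ has the form (1.2) on every clique, with representations that satisfy the constraints. It is thus feasible for (MOM), and
$$
f^*_\omega=y(f)\ge\varepsilon\, y^\psi(f)+(1-\varepsilon)f^*_\omega .
$$
Hence $f^*\le y^\psi(f)\le f_\omega^*\le f^*$. ∎

Next, consider spins of dimension $d$ on $\mathbb Z^\nu$, with a Hermitian interaction $h$ supported on a cube of side $\ell$. The ground state energy per site is $e:=\min_\sigma\sigma(h)$, the minimum being over translation invariant states. For $n\ge\ell$, its standard relaxation is
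$$
e_n:=\min_\rho\ \operatorname{tr}(\rho h),\tag{LTI}
$$
where $\rho$ is a density matrix on the cube $[n]^\nu$ whose marginals agree on any two subsets that are translates of each other.

For $n=3k$, cut the cube into $3^\nu$ blocks of side $k$. Treat the blocks as sites, order them lexicographically, and let $\bar N_v$ consist of the blocks in $v-\{0,1\}^\nu$. Call $\rho$ *flat* if (1.4) and (1.5) hold for the single clique formed by all the blocks. On a chain, with $r_j$ the rank on $j$ consecutive blocks, this asks for one pivot and for $r_1r_3=r_2^2$.

**Corollary 1.3.** *If (LTI) with $n=3k$ has a flat optimal solution, then $e_n=e$.*

Our last result is a converse for chains. Write $h_j$ for the translate of $h$ starting at site $j$, and $[H,a]=\sum_j[h_j,a]$. A state $\varphi$ is *gapped* if, for some $\gamma>0$ and all local operators $a$,
$$
\varphi(a^*[H,a])\ge\gamma\big(\varphi(a^*a)-|\varphi(a)|^2\big).\tag{1.7}
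$$

**Theorem 1.4.** *Let $\nu=1$. Suppose that exactly one translation invariant state $\varphi$ attains $e$, that $\varphi$ is gapped, and that it is an injective matrix product state (Section 2.3). Let $G_n$ be the projection onto the range of its $n$-site density matrix. The following are equivalent.*

*(a) $e_n=e$ for some $n$.*

*(b) For some $n\ge\ell$ there is a Hermitian operator $X$ on $n-1$ sites with*
$$
(h_1-e+X\otimes I-I\otimes X)\,G_n=0.\tag{1.8}
$$

*(c) For all large $k$, every optimal solution of maximal rank of (LTI) with $n=3k$ is flat.*

Equation (1.8) involves no positivity. By duality, (a) says that $X$ can be chosen so that the operator in brackets is also positive semidefinite. So (b) already implies that the Hamiltonian is frustration-free after a finite-range regrouping of its terms.

Three limits of these results should be noted. In Theorem 1.1, $y$ itself need not have a representing state (Section 6.1). Condition (b) can fail, in which case no order is exact (Section 6.3). And we do not claim that the test is necessary for finite convergence outside Theorem 1.4.

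### 1.3. Relation to previous work

For real variables, all ranks $r(T)$ equal one, so empty shields satisfy (SH), (1.4) and (1.5). Corollary 1.2 then recovers [9, Corollary 1.2]. It also recovers Lasserre's test [17, Theorem 3.7], where overlaps of rank one guarantee an atom without (RIP). A related test appears in [19]. Our treatment of overlaps and atoms in Lemma 2.1 follows [9], with the flat extension theorem of Pironio, Navascués and Acín [21] in place of that of Curto and Fialkow.

Klep, Magron and Povh [15] extract minimizers for sparse noncommutative problems. They do not require variables from different cliques to commute, so their setting excludes spin systems. Guo [11] treats sparse matrix-valued objectives under a commutation hypothesis. We know of no earlier local rank test for relaxations over tensor products.

The closest gluing results use entropy. Shields come from the Markov entropy decomposition of Poulin and Hastings [22], and (1.5) is the equality case of that decomposition with $\log\operatorname{rank}$ in place of von Neumann entropy. Kato, Furrer and Murao [13] and Kim [14] glue marginals whose conditional mutual informations vanish. That hypothesis already fails for the AKLT state [1]. Our conditions depend only on ranges, so they survive arbitrary invertible maps on the sites.

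Ranks are not strongly subadditive, and pivots compensate for this. They are the witnesses used in the theory of noncommutative rank [7]. The passage from overlapping pairs of constraints to all constraints is in the spirit of Bergman's diamond lemma [4]. The quantum local lemma [2] also finds a common vector by counting dimensions, but it needs subspaces of small relative codimension. Matrix product tomography [5] reconstructs a state from marginals of a state that is known to exist.

Theorem 1.4 is a counterpart of Nie's theorem [18] that flat truncation generically detects finite convergence of the dense hierarchy. Matrix product states have gapped frustration-free parent Hamiltonians [8, 20], and gapped Hamiltonians are approximately frustration-free [12]. Theorem 1.4 concerns an exact decomposition of a given Hamiltonian. Condition (b) is a translation invariant form of the "type I" property of Gioia, Moudgalya and Motrunich [10]; see also [23]. That property asks for Hermitian local terms annihilating the state, and the theorem shows that these can be made positive. Testing it on a symmetry generator, as in Section 6.3, is an idea from [10].

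## 2. Preliminaries

### 2.1. Flat moment matrices and atoms

Fix one representative of each class of finite-dimensional irreducible $*$-representations of each $\mathcal A_v$.

**Lemma 2.1.** *Let $y$ be feasible and satisfy (1.1). On each clique, $y$ extends uniquely to a positive functional $\bar y_i$ on $\mathcal A_{\Delta_i}$, and these extensions agree on overlaps. Their restrictions have unique decompositions (1.2). A tuple with $\rho^\pi_{\Delta_i}\ne0$ satisfies $\pi(g)\succeq0$ for all $g\in\mathbf g_i$. Under (RIP), an atom exists.*

*Proof.* We recall the argument of [21]. Suppose that $\mathbb M_T^\omega(y)$ and $\mathbb M_T^{\omega-1}(y)$ have equal rank. Every class in the Hilbert space $\mathcal A_T^\omega/\ker\mathbb M_T^\omega(y)$ then has a representative $p\in\mathcal A_T^{\omega-1}$. For a generator $x$, define $\hat x[p]=[xp]$. For $p,q\in\mathcal A_T^{\omega-1}$ we have $\langle[q],[xp]\rangle=\langle[xq],[p]\rangle$, so $\hat x$ is well defined and Hermitian. Also $\langle[q],\hat x\hat x'[p]\rangle=y(q^*xx'p)$, so all relations of degree at most two hold. This includes commutation between different sites.

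We obtain a representation with $\hat p[1]=[p]$ for $p\in\mathcal A_T^\omega$, so the vector state of $[1]$ extends $y$. In the GNS representation of any positive extension, the classes of $\mathcal A_T^{\omega-1}$ form an invariant subspace containing the cyclic vector, and the generators act on it as above. The extension is therefore unique. For $T=\Delta_i$, representatives can be taken in $\mathcal A_T^{\omega-d_i}$, which gives $\hat g\succeq0$ for $g\in\mathbf g_i$.

Uniqueness for $T=\Delta_i\cap\Delta_j$ shows that $\bar y_i$ and $\bar y_j$ agree there. Under (RIP), agreement for the pairs in (RIP) gives agreement for all pairs by induction, because $\Delta_i\cap\Delta_{i'}\subseteq\Delta_j$ for every $i'<i$.

A finite-dimensional $*$-representation of $\mathcal A_T$ is a direct sum of tensor products of irreducible representations. By the density theorem, $\mathcal A_T$ maps onto the direct sum of the full matrix algebras of finitely many distinct tuples. This gives existence and uniqueness of the blocks. Tuples with nonzero blocks occur in the GNS representation, so they satisfy the constraints. Uniqueness also gives, for $T\subseteq T'$ inside a clique,
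$$
\rho_T^\pi=\sum_{\pi':\ \pi'|_T=\pi}\operatorname{tr}_{T'\setminus T}\rho_{T'}^{\pi'}.\tag{2.1}
$$

Finally, assume (RIP), and suppose a tuple on $\Delta_1\cup\dots\cup\Delta_{i-1}$ has nonzero blocks on these cliques. By (2.1), its block on $\Delta_i\cap\Delta_j$ is nonzero, and so it extends to a tuple with a nonzero block on $\Delta_i$. Induction produces an atom. ∎

For $T\subseteq U\subseteq[n]$, abbreviate $S_T^U:=S_T\otimes H_{U\setminus T}$. For a fixed atom, (2.1) implies
$$
0\ne S_{T'}\subseteq S_T^{T'}\qquad\text{whenever }T\subseteq T'\text{ lie in a clique.}\tag{2.2}
$$
This is the only property of the spaces $S_T$ that Section 3 uses.

### 2.2. Pivots

By (2.2), $I_B\otimes\Theta$ maps the left side of (1.3) into the right side for every $\Theta$. Put $p=r(B\cup\{v\})$ and $q=r(B)$. A pivot satisfies $b/a=p/q$.

Direct sums of pivots are pivots, so we may assume that $(a,b)=(qt,pt)$. For $t=1$, the map in (1.3) is a square matrix of size $pq$ that is linear in the entries of $\Theta$. General $t$ amounts to replacing these entries by $t\times t$ matrices. Derksen and Makam [7] proved that if a linear matrix of size $N$ becomes invertible under such a substitution for some $t$, then it does so for every $t\ge\max\{1,N-1\}$. Hence a pivot exists if and only if a generic $\Theta$ with $t=pq$ is one. This fact is used only to check (1.4).

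### 2.3. Matrix product states

Let $A_1,\dots,A_d\in M_D(\mathbb C)$, and let $\Lambda=\operatorname{diag}(\lambda_\alpha)\succ0$ have trace one, with $\sum_sA_sA_s^*=I$ and $\sum_sA_s^*\Lambda A_s=\Lambda$. Suppose that the products of the $A_s$ of some fixed length span $M_D(\mathbb C)$. Set
$$
u^t_{\alpha\beta}=\lambda_\beta^{-1/2}\sum_{s_1,\dots,s_t}(A_{s_1}\cdots A_{s_t})_{\alpha\beta}\,|s_1\dots s_t\rangle,\qquad \mathcal G_t=\operatorname{span}_{\alpha,\beta}\,u^t_{\alpha\beta}.
$$
The associated *injective matrix product state* has density matrices $\varphi_t$ with range $\mathcal G_t$. We will use the two formulas
$$
\varphi_t=\sum_{\alpha,\beta}\lambda_\alpha\lambda_\beta\,u^t_{\alpha\beta}(u^t_{\alpha\beta})^*,\qquad u^{t+t'}_{\alpha\delta}=\sum_\beta\lambda_\beta^{1/2}\,u^t_{\alpha\beta}\otimes u^{t'}_{\beta\delta}.\tag{2.3}
$$
The following facts are standard [8, 20]. The Gram matrix of the $D^2$ vectors $u^t_{\alpha\beta}$ tends to the identity as $t\to\infty$. There is $t_0$ such that, for all $t\ge t_0$, the products of length $t$ span $M_D(\mathbb C)$, the vectors $u^t_{\alpha\beta}$ are linearly independent, and
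$$
\mathcal G_{t+1}=(\mathcal G_t\otimes\mathbb C^d)\cap(\mathbb C^d\otimes\mathcal G_t).\tag{2.4}
$$

## 3. Proof of Theorem 1.1

We first show that equality in (1.5) makes each pivot invertible inside a clique. We then use the inverses to add the sites one at a time. Linear maps act as the identity on all tensor factors that are not mentioned.

### 3.1. The rank identity on one clique

For a clique $\Delta$ and $0\le k\le n$, define
$$
J^\Delta_k:=\bigcap_{u\in\Delta\cap[k]}S_{\bar N_u\cap\Delta}^{\Delta\cap[k]}\ \subseteq\ H_{\Delta\cap[k]},
$$
with $J^\Delta_k=\mathbb C$ if $\Delta\cap[k]=\varnothing$.

**Lemma 3.1.** *Assume (1.4). Then $r(\Delta)$ is at most the right side of (1.5). If equality holds, then $S_\Delta=J_n^\Delta$, and for each $v\in\Delta$, every pivot for $(v,N_v\cap\Delta)$ maps $J_v^\Delta\otimes\mathbb C^a$ bijectively onto $J^\Delta_{v-1}\otimes\mathbb C^b$.*

*Proof.* If $v\notin\Delta$, then $J_v^\Delta=J_{v-1}^\Delta$. If $v\in\Delta$, then
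$$
J_v^\Delta=(J^\Delta_{v-1}\otimes H_v)\cap S_{\bar N_v\cap\Delta}^{\Delta\cap[v]}.
$$
A pivot $\Theta$ acts on no site other than $v$, so it maps $J_{v-1}^\Delta\otimes H_v\otimes\mathbb C^a$ into $J_{v-1}^\Delta\otimes\mathbb C^b$. By (1.3), it is injective on $S_{\bar N_v\cap\Delta}^{\Delta\cap[v]}\otimes\mathbb C^a$. It therefore injects $J_v^\Delta\otimes\mathbb C^a$ into $J_{v-1}^\Delta\otimes\mathbb C^b$, and
$$
\dim J_v^\Delta\le\frac{r(\bar N_v\cap\Delta)}{r(N_v\cap\Delta)}\,\dim J^\Delta_{v-1}.\tag{3.1}
$$
By (2.2), $S_\Delta\subseteq J_n^\Delta$. Iterating (3.1) gives the bound. Equality forces $S_\Delta=J_n^\Delta$ and equality in (3.1) for every $v\in\Delta$, so the injections are bijections. ∎

### 3.2. Adding one site

Put $W_0=\mathbb C$ and $W_k=\bigcap_{u\le k}S_{\bar N_u}^{[k]}$. By (2.2), for every clique $\Delta$,
$$
W_k\subseteq J_k^\Delta\otimes H_{[k]\setminus\Delta}.\tag{3.2}
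$$
By (SH) with $u=v$, the set $\bar N_v$ lies in a clique. So (1.4) provides a pivot $\Theta_v$ for $(v,N_v)$, with sizes $a_v,b_v$. Let
$$
K_v:H_{N_v}\otimes\mathbb C^{b_v}\longrightarrow S_{\bar N_v}\otimes\mathbb C^{a_v}
$$
be any linear extension of the inverse of (1.3).

**Proposition 3.2.** *Under the assumptions of Theorem 1.1, $K_v$ maps $W_{v-1}\otimes\mathbb C^{b_v}$ bijectively onto $W_v\otimes\mathbb C^{a_v}$.*

*Proof.* As in Lemma 3.1, $\Theta_v$ injects $W_v\otimes\mathbb C^{a_v}$ into $W_{v-1}\otimes\mathbb C^{b_v}$. Take $\xi$ in the latter space. It suffices to show that $\Theta_vK_v\xi=\xi$ and that $K_v\xi\in W_v\otimes\mathbb C^{a_v}$.

Let $\Delta$ be any clique containing $\bar N_v$. Then $\Theta_v$ is a pivot for $(v,N_v\cap\Delta)$, and $K_v\Theta_v$ is the identity on $J_v^\Delta\otimes\mathbb C^{a_v}$. By Lemma 3.1, $K_v$ is thus the inverse of $\Theta_v$ on all of $J^\Delta_{v-1}\otimes\mathbb C^{b_v}$. Together with (3.2), this gives
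$$
\Theta_vK_v\xi=\xi,\qquad K_v\xi\in J_v^\Delta\otimes H_{[v]\setminus\Delta}\otimes\mathbb C^{a_v}.\tag{3.3}
$$
The same vector $K_v\xi$ satisfies (3.3) for every such clique.

Now let $u\le v$. We must show that $K_v\xi\in S_{\bar N_u}^{[v]}\otimes\mathbb C^{a_v}$. If $\bar N_u$ meets $\bar N_v$, then (SH) gives a clique $\Delta$ containing both. For this clique, $S_{\bar N_u}$ is one of the constraints defining $J_v^\Delta$, so (3.3) applies. If $\bar N_u$ and $\bar N_v$ are disjoint, then $u<v$. In this case $\xi$ already satisfies the constraint, and $K_v$ acts only on other tensor factors. ∎

*Proof of Theorem 1.1.* By (3.2) and Lemma 3.1, $W_n\subseteq S_\Delta^{[n]}$ for every clique, so $W_n\subseteq W$. Each $\bar N_u$ lies in a clique, so (2.2) gives $W\subseteq W_n$. By Proposition 3.2,
$$
\dim W_v=\frac{b_v}{a_v}\dim W_{v-1}=\frac{r(\bar N_v)}{r(N_v)}\dim W_{v-1},
$$
and (1.6) follows. All its factors are positive, so $W\ne0$. ∎

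## 4. Recovering minimizers

### 4.1. Construction of a tensor network

The proof above gives the following procedure.

> **Algorithm 1.** *Input:* $y$, $\pi$ and shields as in Theorem 1.1.
>
> 1. Compute the spaces $S_{N_v}$ and $S_{\bar N_v}$ as in Lemma 2.1.
> 2. For each $v$, choose a pivot $\Theta_v$ and invert (1.3) to obtain $K_v$.
> 3. Choose $\alpha_v\in\mathbb C^{a_v}$ and $\beta_v\in\mathbb C^{b_v}$, and set $R_v=(I\otimes\alpha_v^{\mathsf T})K_v(I\otimes\beta_v):H_{N_v}\to H_{\bar N_v}$.
>
> *Output:* the tensors $R_1,\dots,R_n$, which describe $\psi=R_n\cdots R_1(1)$.

**Proposition 4.1.** *The vectors produced by Algorithm 1 lie in $W$ and span it. They are nonzero for generic $\alpha_v,\beta_v$.*

*Proof.* By Proposition 3.2, $R_vW_{v-1}\subseteq W_v$, and these subspaces span $W_v$ as $\alpha_v,\beta_v$ vary. Induction proves the first claim. The vector $\psi$ is multilinear in the parameters, and it is not identically zero because $W\ne0$. ∎

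The algorithm never forms a vector in $H_{[n]}$. If each site belongs to boundedly many shields of bounded size, the tensors have bounded size and degree whenever the local dimensions are bounded.

### 4.2. Maximality

**Proposition 4.2.** *In Corollary 1.2, suppose that $y$ lies in the relative interior of the optimal set of (MOM). Then $W$ contains every $\psi$ such that $(\pi,\psi)$ solves (POP).*

*Proof.* The functional $y^\psi$ is optimal, so $y=\varepsilon y^\psi+(1-\varepsilon)y'$ for some $\varepsilon\in(0,1)$ and some feasible $y'$. Hence $\pi(p)\psi=0$ for all $p\in\ker\mathbb M^\omega_{\Delta_i}(y)$, and so for all $p$ in the left ideal $\mathcal I$ that this kernel generates.

By flatness, every element of $\mathcal A_{\Delta_i}$ is congruent modulo $\mathcal I$ to one of degree less than $\omega$. It follows that $\mathcal I=\{p:\bar y_i(p^*p)=0\}$. By the density theorem, some $p$ acts in $\pi$ as the projection onto $S_{\Delta_i}^\perp$, and as zero in the other tuples occurring in $\bar y_i$. This $p$ lies in $\mathcal I$, so $\psi\in S_{\Delta_i}^{[n]}$. ∎

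For a spin system and such a solution $y$, formula (1.6) is therefore the exact ground state degeneracy.

### 4.3. Infinite lattices

*Proof of Corollary 1.3.* Let $\rho$ be flat and optimal. Take a cubic array of $M^\nu$ blocks, with $M\ge3$. Let the cliques be its subcubes of $3^\nu$ blocks, each carrying a copy of $\rho$. Let $\bar N_v$ be the part of $v-\{0,1\}^\nu$ inside the array. The copies agree on overlaps and (SH) holds, so Theorem 1.1 gives a unit vector $\psi_M\in W$.

We claim that the marginal of $\psi_M$ on *every* cube of side $3k$ in the array has range in the corresponding translate of $\operatorname{ran}\rho$, whether or not the cube is aligned with the blocks. By Lemma 3.1, $\operatorname{ran}\rho$ is the intersection of constraints $S_T$ with each $T$ inside a cube of side $2k$. Any translate of such a $T$ in the array lies in a clique. The marginals of $\rho$ are invariant under translation, so $\psi_M$ satisfies the translated constraint. This proves the claim.

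Extend $\psi_M$ by a product state, average over the translations by sites of the array, and take a weak-$*$ limit point as $M\to\infty$. The result is a translation invariant state $\sigma$ whose marginal $\sigma_n$ has range in $\operatorname{ran}\rho$. For small $\varepsilon>0$, the matrix $(\rho-\varepsilon\sigma_n)/(1-\varepsilon)$ is feasible for (LTI). As in Corollary 1.2, $e\le\sigma(h)\le e_n\le e$. ∎

## 5. Proof of Theorem 1.4

Corollary 1.3 gives (c)⇒(a). For (a)⇒(b), note that the normalized identity is strictly feasible for (LTI). The dual optimum is therefore attained: there is a Hermitian $X$ with
$$
Z=h_1-e_n+X\otimes I-I\otimes X\succeq0.
$$
If $e_n=e$, then $\varphi(Z)=0$, so $ZG_n=0$.

Now assume (b). Replace $h$ by the operator in brackets in (1.8), and $\ell$ by its length. This shifts the energies by a constant and leaves the commutators $[H,a]$ unchanged. We may thus assume that
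$$
hG_\ell=0,\qquad e=0.
$$
Each $h_j$ then annihilates the space $\mathcal G$ of any interval containing its support. It may still have negative eigenvalues.

Cut the chain into blocks of length $t\ge\max\{\ell,t_0\}$. Let $E_j$ be the sum of the $t$ terms whose leftmost site lies in block $j$, and let $Q_j=I-G_{2t}$ act on blocks $j$ and $j+1$. Then $E_j=Q_jE_jQ_j$. On $L\ge3$ consecutive blocks, put
$$
H_L=\sum_{j=1}^{L-1}E_j,\qquad G=G_{tL},\qquad P=G_t\otimes I\otimes G_t .
$$
Note that $G\preceq P$ and $H_LG=Q_jG=0$ for $j<L$.

### 5.1. The gap on a finite interval

**Lemma 5.1.** *If $t$ is large enough, then $PH_LP\succeq\frac\gamma2(P-G)$ for all $L\ge3$.*

*Proof.* Call blocks $2,\dots,L-1$ the middle, and let $\mu=t(L-2)$ be its length. With $\mathbf e_\beta$ the standard basis of $\mathbb C^D$, the unit vector
$$
\Omega=\sum_{\beta,\beta'}(\lambda_\beta\lambda_{\beta'})^{1/2}\,\mathbf e_\beta\otimes u^\mu_{\beta\beta'}\otimes \mathbf e_{\beta'}\ \in\ \mathcal K:=\mathbb C^D\otimes(\mathbb C^d)^{\otimes\mu}\otimes\mathbb C^D
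$$
purifies $\varphi_\mu$. The vectors $u^\mu_{\beta\beta'}$ are independent, so every vector of $\mathcal K$ equals $a\Omega$ for an operator $a$ on the middle.

For an operator $O$ on $\ell$ sites, define $D\times D$ matrices
$$
O^\sharp_{\beta'\beta}=\sum_\alpha\lambda_\alpha\langle u^\ell_{\alpha\beta'},Ou^\ell_{\alpha\beta}\rangle,\qquad O^\flat_{\alpha'\alpha}=\sum_\beta\lambda_\beta\langle u^\ell_{\alpha'\beta},Ou^\ell_{\alpha\beta}\rangle .
$$
If $O$ acts immediately to the left of the middle and $O'$ acts on the middle, then (2.3) gives $\varphi(O\otimes O')=\langle\Omega,(O^\sharp\otimes O'\otimes I)\Omega\rangle$. The same holds on the right with $O^\flat$.

Define an operator $F$ on $\mathcal K$ by summing all $h_j$ that meet the middle, after applying $\sharp$ or $\flat$ to their tensor factors outside it. No term crosses both ends. Since $\varphi(a^*ah_j)=0$, we have $\langle a\Omega,Fa\Omega\rangle=\varphi(a^*[H,a])$. So (1.7) gives
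$$
F\succeq\gamma(I-\Omega\Omega^*).\tag{5.1}
$$

Let $U_t(\mathbf e_\alpha\otimes \mathbf e_\beta)=u^t_{\alpha\beta}$, so that $U_t^*U_t\to I$. Then $V_t=U_t(U_t^*U_t)^{-1/2}$ is an isometry onto $\mathcal G_t$. By (2.3) and the convergence of the Gram matrices, $V_t^*OV_t\to I\otimes O^\sharp$ if $O$ acts on the last $\ell$ sites of a block. Likewise $V_t^*OV_t\to O^\flat\otimes I$ if it acts on the first $\ell$ sites.

The map $V=V_t\otimes I\otimes V_t$ is an isometry from $\mathbb C^D\otimes\mathcal K\otimes\mathbb C^D$ onto $\operatorname{ran}P$. We claim that
$$
\|V^*H_LV-I\otimes F\otimes I\|\le\varepsilon_t,\qquad \|V^*GV-I\otimes\Omega\Omega^*\otimes I\|\le\varepsilon_t,\tag{5.2}
$$
where $\varepsilon_t\to0$ does not depend on $L$.

For the first bound, terms inside an end block vanish on $\operatorname{ran}P$, and terms inside the middle are reproduced exactly. Only the $2(\ell-1)$ crossing terms contribute, and the limits above apply to them.

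For the second, (2.3) gives $\operatorname{ran}G=(U_t\otimes I\otimes U_t)(\mathbb C^D\otimes\Omega\otimes\mathbb C^D)$. So $V^*GV$ projects onto the image of $\mathbb C^D\otimes\Omega\otimes\mathbb C^D$ under $(U_t^*U_t)^{1/2}\otimes I\otimes(U_t^*U_t)^{1/2}$. This operator tends to $I$ uniformly in $L$.

Combining (5.1) and (5.2) gives $PH_LP\succeq\gamma(P-G)-(1+\gamma)\varepsilon_tP$. Multiply on both sides by $P-G$. The left side does not change, because $H_LG=0$. It remains to choose $t$ with $(1+\gamma)\varepsilon_t\le\gamma/2$. ∎

### 5.2. Two operator inequalities

Fix such a $t$, and put $\kappa=\|E_1\|$ and $C=2\kappa+\gamma/2$. The first inequality below comes from the gap, and the second from uniqueness of the ground state.

**Lemma 5.2.** *For every $\delta>0$ there is $c>0$ such that, for all $L\ge3$,*
$$
H_L\succeq\tfrac\gamma2(I-G)-C(Q_1+Q_{L-1}),\tag{5.3}
$$
$$
H_L\succeq c\sum_{j<L}Q_j-(c\delta L+\kappa)(I-G).\tag{5.4}
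$$

*Proof.* Take a unit vector $\xi$ on $L$ blocks. Tile the chain with copies of $\xi$ and average over the $tL$ translations. The resulting translation invariant state $\sigma$ satisfies
$$
L\,\sigma(E_1)\le\langle\xi,H_L\xi\rangle+\kappa,\qquad tL\,\sigma(Q_1)\ge\sum_{j<L}\langle\xi,Q_j\xi\rangle.\tag{5.5}
$$
Since $\sigma(E_1)=t\sigma(h)\ge0$, we obtain $H_L\succeq-\kappa I$.

The translation invariant states with $\sigma(Q_1)\ge\delta/t$ form a weak-$*$ compact set that does not contain $\varphi$. By uniqueness, $\sigma(E_1)\ge ct$ on this set for some $c>0$. As $\sigma(Q_1)\le1$, every translation invariant state satisfies
$$
\sigma(E_1)\ge c\big(t\sigma(Q_1)-\delta\big).
$$
With (5.5), this gives $H_L\succeq c\sum_{j<L}Q_j-(c\delta L+\kappa)I$. Multiplying on both sides by $I-G$ proves (5.4).

For (5.3), put $P'=I-P$, so that $P'\preceq Q_1+Q_{L-1}$. Lemma 5.1 and the bound $H_L\succeq-\kappa I$ give
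$$
PH_LP+P'H_LP'\succeq\tfrac\gamma2(I-G)-\big(\tfrac\gamma2+\kappa\big)P'.
$$
Only $E_1$ and $E_{L-1}$ can fail to commute with $P$. For $j\in\{1,L-1\}$, the projection $Q_j$ commutes with $P$, and therefore
$$
PE_jP'+P'E_jP=Q_j(PE_jP'+P'E_jP)Q_j\succeq-\kappa Q_j .
$$
Adding these bounds proves (5.3). ∎

### 5.3. Flatness of the optimal solutions

Choose $\delta=\gamma/(8C)$ and put $M=c\delta L+\kappa$. Let $\rho$ be feasible for (LTI) with $n\ge tL$. The numbers $\eta=\operatorname{tr}(\rho E_j)=t\operatorname{tr}(\rho h)$ and $\zeta=\operatorname{tr}(\rho Q_j)$ do not depend on $j<L$. Add $2M/\gamma$ times (5.3) to (5.4). The terms containing $I-G$ cancel, and taking expectations leaves
$$
\Big(1+\frac{2M}\gamma\Big)(L-1)\,\eta\ \ge\ \Big(c(L-1)-\frac{4CM}{\gamma}\Big)\zeta\ =\ \Big(\frac{cL}2-c-\frac{4C\kappa}\gamma\Big)\zeta .
$$
Fix $L$ so large that the last coefficient is positive. Then $\eta\ge0$, so $e_n=0$, and every optimal $\rho$ has $\zeta=0$. By local translation invariance and (2.4), every optimal $\rho$ has range in $\mathcal G_n$. The matrix $\varphi_n$ is optimal and has range exactly $\mathcal G_n$. The same therefore holds for every optimal solution of maximal rank.

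Let $n=3k\geq tL$ with $k\ge t_0$. The range of a positive semidefinite matrix determines the ranges of its marginals. So, for such a solution, the ranges on one, two and three blocks of length $k$ are $\mathcal G_k$, $\mathcal G_{2k}$ and $\mathcal G_{3k}$. All have dimension $D^2$, which gives (1.5).

Finally, choose scalars $\theta_s$ with $\sum_s\theta_sA_{s_1}\cdots A_{s_k}=I$. The functional $\Theta|s\rangle=\theta_s$ satisfies $(I\otimes\Theta)u^{2k}_{\alpha\beta}=u^k_{\alpha\beta}$, so it is a pivot with $a=b=1$. This proves (c). ∎

## 6. Examples

### 6.1. A first example

Take a chain of $n\ge5$ qubits, with consecutive triples as cliques and $N_v=\{v-1\}$ for $v>1$. Let $w_j$ be the sum of the basis vectors of weight one on $j$ qubits. Put the matrix
$$
\rho=\tfrac14|000\rangle\langle000|+\tfrac14w_3w_3^*
$$
on every clique. These matrices agree on overlaps. On $j\le3$ consecutive sites, the range is spanned by $|0\dots0\rangle$ and $w_j$. All ranks equal two and $\Theta=\langle0|$ is a pivot, so Theorem 1.1 gives $\dim W=2$. Indeed, $W$ is spanned by $|0\dots0\rangle$ and $w_n$.

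A state with the marginals $\rho$ would be supported on $W$, so its expected weight would be at most one. But $\rho$ prescribes the expected weight $n/4>1$. There is thus no representing state, unlike in [9, Theorem 1.1]. Corollary 1.2 still certifies exactness for every objective for which these marginals are optimal.

### 6.2. Tensor networks and topological order

On a finite graph, place a maximally entangled pair of dimension $D_\epsilon$ on each edge $\epsilon$. At each vertex $v$, apply an injective map $T_v$ from the incident half-edges into $H_v$. The result is an *injective projected entangled pair state*. Its rank $r(T)$ is the product of the $D_\epsilon$ over the edges leaving $T$.

Let $N_v$ be the set of earlier neighbours of $v$. The ratio $r(B\cup\{v\})/r(B)$ depends only on the neighbours of $v$ in $B$, so the product in (1.5) telescopes to $r(\Delta)$. To obtain a pivot for $(v,B)$, apply a left inverse of $T_v$, contract the half-edges leading into $B$ with $\mathbb C^a$, and keep the others as $\mathbb C^b$. All such states therefore pass the test, on any graph and for any cliques satisfying (SH).

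The test also covers states with topological order. On $\mathbb Z^2$, consider Wen's form of the toric code [25], given by the commuting Pauli operators
$$
g_v=\sigma^x_{v-(1,1)}\,\sigma^z_{v-(1,0)}\,\sigma^z_{v-(0,1)}\,\sigma^x_v.
$$
Fix an invertible $2\times2$ matrix $T$, and let $h$ project onto the orthogonal complement of $T^{\otimes4}\ker(g_v-I)$. Then $e=0$.

By the local indistinguishability of the code states, every zero-energy state has the same range on a $3\times3$ square. This range is the image under $T^{\otimes9}$ of the joint fixed space of the four operators $g_v$ inside the square. It is therefore also the range of any optimal solution of maximal rank at $n=3$.

The ranks on a site, an edge, an L-shaped triple, a plaquette and the square are $2,4,8,8,32$. Condition (1.5) reads $32=2\cdot(4/2)^4(8/8)^4$. The identity is a pivot on an edge, and $\langle0|T^{-1}$ is a pivot on a plaquette. So the solution is flat, with $k=1$.

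### 6.3. The AKLT chain in a magnetic field

The spin-one interaction $h=\mathbf S_1\cdot\mathbf S_2+\frac13(\mathbf S_1\cdot\mathbf S_2)^2$ has a unique gapped ground state $\varphi$, with $A_s=\sigma^s/\sqrt3$ for $s\in\{x,y,z\}$ [1]. It satisfies (1.8) with $X=0$.

Now take $h+\tau S_1^z$. Yarotsky [26] proved that small translation invariant perturbations of this model have a nondegenerate ground state and a uniform gap on arbitrarily large rings. The periodic AKLT vector is an eigenvector for all $\tau$, so by continuity it remains the ground state for $|\tau|<\tau_0$. In this interval, $\varphi$ is therefore a gapped minimizer and $e$ is constant. The energy of any other minimizer is affine in $\tau$, at least $e$ on the interval, and equal to $e$ at an interior point. That state also minimizes at $\tau=0$, so it equals $\varphi$. Thus Theorem 1.4 applies.

We show that (b) fails for $\tau\ne0$. Suppose it holds with $X$ on $k$ sites, where we may take $k\ge2$. Summing $2k$ translates of (1.8) shows that $\tau S^z_{\rm tot}+X^{(1)}-Y^{(3)}$ annihilates $\mathcal G_{3k}$ for some $Y$. Here superscripts label blocks of length $k$.

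With $\alpha,\beta\in\{0,1\}$, one has $S^z_{\rm tot}u_{\alpha\beta}=(\alpha-\beta)u_{\alpha\beta}$. Choose operators with $Zu^k_{\alpha\beta}=\alpha u^k_{\alpha\beta}$ and $Z'u^k_{\alpha\beta}=\beta u^k_{\alpha\beta}$. By (2.3),
$$
(X+\tau Z)^{(1)}-(Y+\tau Z')^{(3)}
$$
annihilates $\mathcal G_{3k}$. Contracting the middle block shows that it annihilates $\mathcal G_k\otimes\mathcal G_k$, so $X+\tau Z$ acts as a scalar on $\mathcal G_k$. Then $u^k_{00}$ and $u^k_{11}$ are eigenvectors of the Hermitian operator $X$ with different eigenvalues. This contradicts $\langle u^k_{11},u^k_{00}\rangle=2(-1/3)^k\ne0$.

Hence $e_n<e$ for every $n$ when $0<|\tau|<\tau_0$, although the ground state is the same as at $\tau=0$.

### 6.4. Necessity of the shield and pivot conditions

Take three qubits with cliques $\{1,2\}$ and $\{2,3\}$, and let $f=\boldsymbol\sigma_1\cdot\boldsymbol\sigma_2+\boldsymbol\sigma_2\cdot\boldsymbol\sigma_3$. The relaxation puts a singlet on each clique and has value $-6$, while $f^*=-4$. Conditions (RIP) and (1.1) hold for $\omega\ge3$, so the commutative test fails for spins. With $N_2=\{1\}$ and $N_3=\{2\}$, conditions (1.4) and (1.5) hold too. Only (SH) is violated.

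To see that (1.4) is needed, take cliques $\{1,2,3\}$ and $\{2,3,4\}$, with $N_v=\{v-1\}$ for $v>1$. Let $x_1,x_3$ be independent and uniform on $[15]$. Put $x_2=x_1$ if $x_1=x_3$, and $x_2=0$ otherwise. Encode this distribution as a diagonal density matrix, and give each of the sites $1,3,4$ one further qubit.

On the first clique, tensor the distribution with a singlet on the qubits of sites $1$ and $3$. On the second, tensor its $(x_2,x_3)$-marginal with a singlet on the qubits of sites $3$ and $4$. The two matrices agree on $\{2,3\}$, and
$$
r(123)\,r(2)=225\cdot16=60\cdot60=r(12)\,r(23),\qquad r(234)\,r(3)=30\cdot30=60\cdot15=r(23)\,r(34).
$$
So (RIP), (SH), (1.1) and (1.5) all hold for $\omega\ge4$. Yet $W=0$, because one qubit cannot belong to two singlets. If $f$ is the sum of the projections onto the two spaces $S_\Delta^\perp$, then $f_\omega^*=0<f^*$.
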